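\documentclass[a4paper,10pt]{article}
\usepackage{mathptmx,amsmath,amsfonts,amsthm,amssymb,url,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dc}{\delta_{\square}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Asymptotically Optimal Fingerprinting Codes\\ Converge to the Tardos Code in Cut Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tardos scheme resists collusion attacks by drawing a random bias for each content segment. Laarhoven and de Weger showed that the bias distributions designed by Nuida et al.\ for one particular score function converge to the arcsine distribution. We prove that this limit is forced on every asymptotically optimal binary code, whatever its encoder and decoder, and we prove the analogue for larger alphabets. We work in the restricted digit model with a fixed alphabet size $q$, with $n$ users, $c \to \infty$ colluders, vanishing error probabilities, and a false positive probability $\eps_1$ for which $n/\eps_1$ is superpolynomial in $c$. For every possible limit $W$ of the code matrices in the cut distance, we determine the infimum $d(W)$ of the constants $d$ for which a code with this limit can have length $d c^2 \ln(n/\eps_1)$. Simple decoders suffice to approach it. The Tardos code with Dirichlet$(\frac12)$ biases is the only minimizer, and a code whose constant exceeds the minimum by $\gamma$ lies within distance $O(\sqrt{\gamma}) + o(1)$ of it with high probability. For $q = 2$ we express $d(W)$ through the least norm of a quadrature rule, which characterizes the limits of all binary codes of length $O(c^2 \ln(n/\eps_1))$.
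\end{abstract}


\section{Introduction}

A distributor who wants to trace leaked content can split it into $\ell$ segments, prepare $q$ differently watermarked versions of each, and give each of $n$ users a personal sequence of versions. A coalition of $c$ users may then mix its copies, segment by segment. A \textit{fingerprinting code} lets the distributor identify a member of the coalition from the mixture, while the probability of accusing anyone else stays below some $\eps_1$.

For large coalitions, the best codes follow a recipe of Tardos: draw a bias for each segment, and draw the symbols of all users independently with that bias. Different attempts to optimize this recipe have led to the same bias distribution, the arcsine distribution. This raises the question whether the arcsine distribution belongs to the recipe or to the problem itself. After all, a code may treat different users differently, correlate its segments, or have an algebraic structure, and its decoder need not compute scores. We will show that, at a large scale, such a code can only be optimal by imitating the Tardos code.


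\subsection{Related work}

Collusion-secure codes were introduced by Boneh and Shaw~\cite{boneh98}. Tardos~\cite{tardos03} constructed binary codes of length $100 c^2 \lceil \ln(n/\eps_1) \rceil$ and showed that this order is optimal for small error probabilities. \v{S}kori\'{c} et al.~\cite{skoric08} made the score function symmetric, and extended the scheme to larger alphabets using Dirichlet distributions. Nuida et al.~\cite{nuida07} showed that the finite symmetric bias distributions for which the expected coalition score does not depend on the attack correspond to quadrature rules, the smallest being the Gauss-Legendre rules. Laarhoven and de Weger~\cite{laarhoven13} proved that these Gauss-Legendre distributions converge to the arcsine distribution. They also stressed that each choice of decoder defines its own game, whose optimum could in principle lie elsewhere.

A second line of work, going back to Moulin~\cite{moulin08} and Amiri and Tardos~\cite{amiri09}, studies a mutual information game between a bias distribution and an attack. Under regularity assumptions on the attack, its behavior for large $c$ was found by Huang and Moulin~\cite{huang12} for $q = 2$, and by Boesten and \v{S}kori\'{c}~\cite{boesten11} and Huang and Moulin~\cite{huang12b} for general $q$. The value corresponds to the code length constant $2/(q-1)$, with a saddle point formed by the Dirichlet$(\frac12)$ distribution and the interleaving attack. Simple decoders designed for this constant appear in~\cite{oosterwijk13, ibrahimi13, laarhoven14}. So the optimal constant is not new. However, these results optimize over bias distributions, and do not describe the matrices of other short codes. We are not aware of an earlier uniqueness or stability theorem for arbitrary fingerprinting codes.


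\subsection{Contributions and outline}

We view a code matrix as an edge-colored bipartite graph, and pass to its graph limit $W$. For fixed $q$, large $c$ and superpolynomial $n/\eps_1$, we determine the optimal code length constant $d(W)$ for every $W$. The lower bound holds for all encoders and decoders, and the upper bound holds against all strategies in the restricted digit model. We then show that $d(W)$ has a unique minimum at the limit of the Tardos code, and grows at least quadratically away from it. For binary codes, we show that the quadrature condition of Nuida et al.\ has a generalization that holds in the limit of every code whose length has the optimal order.

Section~\ref{sec:pre} introduces the model and the constant $d(W)$, and Section~\ref{sec:res} contains the main results. Their proofs are given in Sections~\ref{sec:1} and~\ref{sec:2}. Section~\ref{sec:quad} treats binary codes and quadrature rules, and Section~\ref{sec:disc} discusses what remains open.


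\section{Fingerprinting codes and their limits}
\label{sec:pre}

The alphabet is $[q] = \{1, \ldots, q\}$, with $q \geq 2$ fixed. We write $\Delta$ for the simplex of probability vectors on $[q]$, and $\one_x$ for its vertex at the symbol $x$.

A \textit{scheme} is a random pair, with an arbitrary joint distribution, consisting of a matrix $X \in [q]^{n \times \ell}$ and a decoder that maps each word $\vec{y} \in [q]^{\ell}$ to a set of accused users. A coalition sees only its own rows of $X$. It may use any randomized strategy to produce $\vec{y}$, provided that each $y_i$ is a symbol it received in segment $i$. This is the \textit{restricted digit model}; for $q = 2$ it is the marking assumption. The scheme is \textit{secure} if, for every nonempty coalition of at most $c$ users and every strategy, some innocent user is accused with probability at most $\eps_1$, and no pirate is accused with probability at most $\eps_2$.

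Throughout, $n$, $\ell$, $\eps_1 \in (0,1)$ and $\eps_2$ may depend on $c$, and we assume that
\begin{align}
c \to \infty, \qquad n \geq c, \qquad \frac{L}{\ln c} \to \infty, \qquad \text{where } L = \ln(n/\eps_1). \label{eq:regime}
\end{align}
This covers very large numbers of users, as well as any $n \geq c$ with $\eps_1$ negligible in $c$.


\subsection{Kernels}

A \textit{kernel} is a measurable map $W : [0,1]^2 \to \Delta$. We think of $W(u,t)$ as the bias for a user of type $u$ in a segment of type $t$. The \textit{$W$-random code} is generated as follows.
\begin{itemize}
  \item[(1)] Draw types $u_1, \ldots, u_n$ and $t_1, \ldots, t_{\ell}$ independently and uniformly from $[0,1]$, and give them to the decoder.
  \item[(2)] For each $i,j$, independently draw $X_{j,i} \sim W(u_j, t_i)$.
\end{itemize}
Bias-based codes correspond to kernels $W(u,t) = p(t)$. The \textit{Tardos kernel} $W_*$ is such a kernel for which $p(t)$ has the Dirichlet$(\frac12, \ldots, \frac12)$ distribution $F_*$. For $q = 2$, $F_*$ is the arcsine distribution.

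Every matrix $X$ also defines a kernel, equal to $\one_{X_{j,i}}$ on the $(j,i)$th cell of the $n \times \ell$ grid. The \textit{cut norm} of a difference of kernels is
\begin{align*}
\|W - W'\|_{\square} = \max_{x \in [q]} \ \sup_{U, T \subseteq [0,1]} \Big| \int_{U \times T} (W_x - W'_x) \Big|.
\end{align*}
The \textit{cut distance} $\dc(W,W')$ is its infimum over measure-preserving rearrangements of the rows and, separately, of the columns of $W'$. So two matrices are close if, after reordering, all large submatrices have nearly the same symbol frequencies. Splitting into positive and negative parts gives, for bounded $f$,
\begin{align}
\int \Big| \int (W_x - W'_x)(u,t) f(t) \, dt \Big| \, du \leq 4 \|f\|_{\infty} \|W - W'\|_{\square}, \label{eq:cut}
\end{align}
and the same holds with $u$ and $t$ interchanged. We need two facts from the theory of graph limits.

\begin{lemma} \cite[Theorems 1.1, 1.4 and 1.9]{coja21} \label{lem:limits}
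The space of kernels is compact under $\dc$. The expected distance between $W$ and a $W$-random $k \times k$ matrix is $O(1/\sqrt{\ln k})$, uniformly in $W$.
\end{lemma}

It follows that the $W$-random code converges to $W$ in probability as $n, \ell \to \infty$. It also follows that $c$ distinct random rows of a matrix $X$ form a matrix at distance $o(1)$ from $X$ in probability, uniformly in $X$. Indeed, in both cases and for slowly growing $k$, a $k \times k$ sample of the new matrix has the law of a $k \times k$ sample of the original kernel, up to $o(1)$ in total variation. The sample is therefore close to both.


\subsection{The code length constant of a kernel}

We define $d(W)$ using attacks in which the pirates form groups and look only at the symbol frequencies within each group. A \textit{smooth attack} $\Gamma$ consists of disjoint sets $U_1, \ldots, U_m \subseteq [0,1]$ of measures $\alpha_k > 0$, and a smooth map $g : \Delta^m \to \Delta$ such that $g_a$ vanishes on the face $\{z : z_{k,a} = 0 \text{ for all } k\}$. Smoothness includes the boundary, and $\partial_k$ denotes the gradient along the $k$th copy of $\Delta$. Put
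\begin{align*}
z_k(t) = \frac{1}{\alpha_k} \int_{U_k} W(u,t) \, du, \qquad \Gamma_a(t) = g_a(z(t)), \qquad D_a(u,t,x) = \frac{1}{\alpha_k} \, \partial_k g_a(z(t)) \cdot \big(\one_x - W(u,t)\big) \quad (u \in U_k),
\end{align*}
and $D_a = 0$ for $u$ outside all $U_k$. To first order, a pirate of type $u$ holding the symbol $x$ shifts the probability of the output $a$ by $D_a/c$. Let $\E_u$ denote the expectation over uniform $t$ and $x \sim W(u,t)$. The \textit{leakage} of type $u$ is
\begin{align*}
e_{\Gamma}(u) = \lim_{\eta \downarrow 0} e^{\eta}_{\Gamma}(u), \qquad \text{where } e^{\eta}_{\Gamma}(u) = \sum_a \E_u \frac{D_a^2}{\Gamma_a + \eta}.
\end{align*}
Since the coalition has to protect its most exposed member, we define
\begin{align}
C(W) = \inf_{\Gamma} \ \esssup_u \ e_{\Gamma}(u), \qquad d(W) = \frac{2}{C(W)}, \label{eq:d}
\end{align}
with $d(W) = \infty$ if $C(W) = 0$. For a bias-based kernel and the single group $U_1 = [0,1]$, the leakage is the Fisher information payoff of~\cite{huang12, boesten11}. Smooth attacks only serve to define $d(W)$. Security always refers to arbitrary strategies.


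\section{Main results}
\label{sec:res}

Our first result says that $d(W)$ is the optimal constant for codes that resemble $W$.

\begin{theorem} \label{thm:1}
Assume \eqref{eq:regime}, and fix $0 < d < \infty$.
\begin{itemize}
  \item[(a)] Let $\mathcal{K}$ be a compact set of kernels with $d(W) > d$ for all $W \in \mathcal{K}$. There is a $\delta > 0$ such that every sequence of secure schemes with $\ell \leq (d + o(1)) c^2 L$ satisfies
  \begin{align*}
  \Prob\big(\dc(X, \mathcal{K}) < \delta\big) \leq \eps_1 + \eps_2 + o(1).
  \end{align*}
  \item[(b)] If $d(W) < d$, then the $W$-random code of length $\lceil d c^2 L \rceil$ is secure with the prescribed $\eps_1$ and with $\eps_2 = o(1)$, using a simple decoder that compares each user's sum of segment scores with a threshold.
\end{itemize}
\end{theorem}

Taking $\mathcal{K} = \{W\}$, we see that among codes with vanishing errors that converge to $W$, neither finer structure nor joint decoding improves on the constant $d(W)$. The second result locates the minimum of this constant.

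\begin{theorem} \label{thm:2}
We have $d(W_*) = 2/(q-1)$, and there is a constant $\kappa_q > 0$ such that every kernel $W$ satisfies
\begin{align*}
d(W) \geq \frac{2}{q-1} + \kappa_q \, \dc(W, W_*)^2.
\end{align*}
\end{theorem}

For $q = 2$ the exponent $2$ cannot be lowered (see Section~\ref{sec:quad}). Now apply Theorem~\ref{thm:1}(a) to the space of all kernels, and to the compact sets $\{W : \dc(W,W_*) \geq r\}$ with $r > \sqrt{\gamma/\kappa_q}$. This gives a statement that makes no assumption on the structure or convergence of the code.

\begin{corollary} \label{cor:1}
Assume \eqref{eq:regime}. Every sequence of secure schemes with $\limsup (\eps_1 + \eps_2) < 1$ has $\ell \geq (\frac{2}{q-1} - o(1)) c^2 L$. If $\eps_1 + \eps_2 \to 0$ and
\begin{align*}
\ell \leq \Big(\frac{2}{q-1} + \gamma + o(1)\Big) c^2 \ln(n/\eps_1)
\end{align*}
for a fixed $\gamma \geq 0$, then $\dc(X, W_*) \leq \sqrt{\gamma/\kappa_q} + o(1)$ with probability $1 - o(1)$.
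\end{corollary}

For $\gamma = 0$, the code converges to the Tardos kernel. In particular, by \eqref{eq:cut}, the empirical distribution of the symbol frequencies of its columns converges to $F_*$. So under these assumptions, the relative column weights of every asymptotically optimal binary code follow the arcsine law.


\section{Proof of Theorem~\ref{thm:1}}
\label{sec:1}

\subsection{Regular attacks and weights}

Any two smooth attacks can be rewritten on a common refinement of their groups, since an average over a union is a weighted mean of averages. By the chain rule, this does not change $\Gamma_a$ or $D_a$. So mixtures of smooth attacks are smooth attacks, and $\Gamma_a$ and $D_a$ are affine under mixing. Since $v^2/w$ is jointly convex for $w > 0$, the leakage is convex in the attack.

Call a smooth map $\psi : \Delta^m \to [0,1]^q$ \textit{regular} if $|\psi| = 1$, each $\psi_a$ vanishes on a neighborhood of the face $\{z_{k,a} = 0 \text{ for all } k\}$, and $|\nabla \psi_a|^2 = O(\psi_a)$. An attack is regular if $g_a = \psi_a^2$ for such a map. Its leakage is the bounded function
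\begin{align}
e_{\Gamma}(u) = \frac{4}{\alpha_k^2} \sum_a \E_u \Big( \partial_k \psi_a(z(t)) \cdot \big(\one_x - W(u,t)\big) \Big)^2. \qquad (u \in U_k) \label{eq:reg}
\end{align}
For a set $N$ of small measure, let $\Gamma^N$ be the attack with the same $g$ and with groups $U_k \setminus N$. If $\Gamma$ is regular, then \eqref{eq:reg} shows that
\begin{align}
e_{\Gamma^N} = 0 \ \text{ on } N, \qquad e_{\Gamma^N} = e_{\Gamma} + O(|N|) \ \text{ uniformly outside } N. \label{eq:drop}
\end{align}

\begin{lemma} \label{lem:reg}
Let $0 < \eta < 1/(9q)$. For every smooth attack $\Gamma$ there is a regular attack with leakage at most $(1 - 3\sqrt{q\eta})^{-2} e^{\eta}_{\Gamma}$. In particular, $C(W)$ is finite, and the infimum in \eqref{eq:d} may be restricted to regular attacks.
\end{lemma}

\begin{proof}
Choose a smooth $T : \mathbb{R} \to [0,\infty)$ that vanishes on $(-\infty, 2\sqrt{\eta}]$, with $0 \leq T' \leq 1$, $T(v) \geq v - 3\sqrt{\eta}$, and $T''$ bounded. Since $T \geq 0$, Taylor's theorem gives $(T')^2 \leq 2 \|T''\|_{\infty} T$. Put $\phi_a = T(\sqrt{g_a + \eta})$. The triangle inequality gives $|\phi| \geq 1 - 3\sqrt{q\eta}$, and $\psi = \phi/|\phi|$ is regular. In every direction,
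\begin{align*}
4 |d\psi|^2 \leq \frac{4 |d\phi|^2}{|\phi|^2} \leq (1 - 3\sqrt{q\eta})^{-2} \sum_a \frac{(dg_a)^2}{g_a + \eta}.
\end{align*}
Now use \eqref{eq:reg}.
\end{proof}

Next, we replace the supremum over the types by a weighted average.

\begin{lemma} \label{lem:weights}
There is a function $\lambda \geq 0$ with $\int \lambda = 1$ such that, for all smooth attacks $\Gamma$ and all $0 < \eta < 1/(9q)$,
\begin{align*}
\int \lambda e^{\eta}_{\Gamma} \geq (1 - 3\sqrt{q\eta})^2 \, C(W), \qquad \text{and hence} \qquad \int \lambda e_{\Gamma} \geq C(W).
\end{align*}
\end{lemma}

\begin{proof}
In $L^{\infty}[0,1]$, the convex set $\{f : f \geq e_{\Gamma} \text{ for some } \Gamma\}$ is disjoint from the open convex set $\{f : \esssup f < C(W)\}$. Let $M \neq 0$ be a continuous functional that separates them, taking larger values on the first. The second set is closed under subtracting nonnegative functions, so $M$ is positive. After normalizing to $M(1) = 1$, we have $M(e_{\Gamma}) \geq C(W)$ for all regular $\Gamma$.

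By the Yosida-Hewitt decomposition~\cite{yosida52}, $M(f) = \int \lambda f + M_s(f)$, where $0 \leq \lambda \in L^1$, $M_s \geq 0$, and there are sets $N$ of arbitrarily small measure such that $M_s$ vanishes on the indicator of the complement of $N$. For such $N$ and regular $\Gamma$, \eqref{eq:drop} gives
\begin{align*}
C(W) \leq M(e_{\Gamma^N}) = \int \lambda e_{\Gamma^N} \leq \int \lambda e_{\Gamma} + O(|N|).
\end{align*}
So $\int \lambda e_{\Gamma} \geq C(W)$ for regular attacks. Since $\int \lambda \leq 1$, we may add a nonnegative constant to $\lambda$ to make its integral $1$. Lemma~\ref{lem:reg} completes the proof.
\end{proof}


\subsection{The lower bound: Theorem~\ref{thm:1}(a)}

As in the lower bound of Tardos~\cite{tardos03}, and in the connection between fingerprinting and differential privacy~\cite{bun14}, we look for a strategy that can be imitated without any one of the pirates. The difficulty is that the pirates are not told their types. They have to form groups by comparing their codewords, and this choice must not expose any of them either.

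A \textit{template} consists of a regular map $\psi$ on $\Delta^m$ and positive numbers $\alpha_1, \ldots, \alpha_m, B, \zeta$ with $\zeta < \frac12 \min_k \alpha_k$ and $B + \zeta < 2/d$. Write
\begin{align*}
\Lambda_k(x,z) = 4 \sum_a \big( \partial_k \psi_a(z) \cdot (\one_x - z_k) \big)^2.
\end{align*}
Let $A$ be a $c \times \ell$ matrix. A \textit{plan} $\sigma$ consists of a template and a labeling of the rows of $A$ by $0, 1, \ldots, m$. Rows with label $0$ are called \textit{silent}. For $k \geq 1$, let $c_k$ be the number of rows with label $k$, and let $z^i_k \in \Delta$ be their symbol frequencies in column $i$. For a row $j$ with label $k \geq 1$, put
\begin{align*}
e_j = \frac{c^2}{c_k^2} \cdot \frac{1}{\ell} \sum_{i=1}^{\ell} \Lambda_k(A_{j,i}, z^i).
\end{align*}
The \textit{risk} of the plan is
\begin{align*}
r(\sigma) = \min\Big\{1, \ \frac{1}{\zeta} \max\Big\{0, \ \max_k \Big(\alpha_k - \frac{c_k}{c}\Big), \ \max_{j \text{ not silent}} (e_j - B) \Big\} \Big\},
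\end{align*}
with $r(\sigma) = 1$ if some $c_k = 0$. It does not depend on the contents of the silent rows.

Let $\sigma^j$ be the plan $\sigma$ with row $j$ made silent. If $r(\sigma) < 1$, then $c_k > \alpha_k c/2$ for all $k$, so silencing a row changes each $z^i$ and each remaining $e_{j'}$ by $O(1/c)$. Hence there is a constant $K$, depending only on the template, such that for large $c$
\begin{align}
r(\sigma^j) \leq r(\sigma) + K/c. \label{eq:lip}
\end{align}
If $r(\sigma) = 1$, this holds trivially.

\begin{lemma} \label{lem:plan}
If $d(W) > d$, there are a template and a $\delta_W > 0$ such that, for large $c$, every matrix $A$ with $c$ rows and $\dc(A,W) < \delta_W$ has a plan with this template and with risk at most $\frac12$.
\end{lemma}

\begin{proof}
For a regular attack and $u \in U_k$, put $\bar{e}(u) = \alpha_k^{-2} \E_u \Lambda_k(x, z(t))$. By \eqref{eq:reg},
\begin{align}
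\bar{e}(u) = e_{\Gamma}(u) + 4 \sum_a \int \Big( \alpha_k^{-1} \partial_k \psi_a(z(t)) \cdot \big(W(u,t) - z_k(t)\big) \Big)^2 dt. \label{eq:ebar}
\end{align}
Start from a regular attack $\Gamma$ with $\esssup e_{\Gamma} < 2/d$, and let $\eta > 0$. Since $L^2$ is separable, each group splits into countably many pieces on which the rows $W(u,\cdot)$ have $L^2$-diameter at most $\eta$. Keep finitely many pieces of positive measure, omitting a set $N$ with $|N| \leq \eta$, and rewrite $\Gamma^N$ with these pieces as its groups. Rewriting preserves regularity and does not change the vectors $\alpha_k^{-1} \partial_k \psi_a$, so these are bounded independently of $\eta$. By \eqref{eq:drop} and \eqref{eq:ebar}, for small $\eta$ the new attack has $\bar{e} \leq B$ almost everywhere on its groups, for some $0 < B < 2/d$. We use this attack from now on, and complete it to a template with any admissible $\zeta$.

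It suffices to find plans of risk at most $\frac12$, for large $c$, along any sequence of matrices with $c \to \infty$ and $\dc(A,W) \to 0$. Let $\tilde{A}$ be a rearrangement of the kernel of $A$ with $\|\tilde{A} - W\|_{\square} \to 0$. Row $j$ occupies a set of types of measure $1/c$, and each $t$ belongs to a column $i(t)$. Choose $u_j$ uniformly from the set of row $j$, independently for each $j$. Give row $j$ the label $k$ if $u_j \in U_k$, and the label $0$ if there is no such $k$.

For each $t$, the vector $(c_k/c) z_k^{i(t)}$ has mean $\int_{U_k} \tilde{A}(u,t) \, du$ and variance $O(1/c)$. By \eqref{eq:cut}, this mean converges to $\alpha_k z_k(t)$ in $L^1(dt)$. So $c_k/c \to \alpha_k$ and $\int |z^{i(t)} - z(t)| \, dt \to 0$ in probability. As $\Lambda_k$ is Lipschitz, with probability $1 - o(1)$ all rows that are not silent satisfy $e_j = \tilde{e}(u_j) + o(1)$, where
\begin{align*}
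\tilde{e}(u) = \alpha_k^{-2} \sum_x \int \tilde{A}_x(u,t) \Lambda_k(x, z(t)) \, dt. \qquad (u \in U_k)
\end{align*}
By \eqref{eq:cut} again, $\tilde{e} \to \bar{e}$ in $L^1$ on the union of the groups. Hence the expected number of rows with $\tilde{e}(u_j) > B + \zeta/4$ is $o(c)$. Silencing $o(c)$ rows changes each $c_k/c$ and each remaining $e_j$ by $o(1)$. So with probability $1 - o(1)$ we obtain a plan of risk at most $\frac14 + o(1)$.
\end{proof}

The next lemma compares the output in one segment with its imitation. The term $c^{-3}$ keeps the likelihood ratio finite.

\begin{lemma} \label{lem:renyi}
Fix a regular map $\psi$ and $s \in (0,1]$. For $z, z' \in \Delta^m$, let $P_a(z) = \psi_a(z)^2$, and let $Q(z')$ be the probability vector proportional to
\begin{align*}
\psi_a(z')^2 + c^{-3} \cdot \one\{z'_{k,a} > 0 \text{ for some } k\}.
\end{align*}
Uniformly for $|z - z'| = O(1/c)$, the vectors $P = P(z)$ and $Q = Q(z')$ satisfy
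\begin{align*}
\sum_{a : P_a > 0} P_a^{1+s} Q_a^{-s} \leq 1 + 2s(1+s) \, |\psi(z) - \psi(z')|^2 + o(c^{-2}).
\end{align*}
\end{lemma}

\begin{proof}
For large $c$, symbols that do not occur in $z'$ have $P_a = Q_a = 0$, and we omit them. For any other symbol, write $v = \psi_a(z')$ and $h = \psi_a(z) - v$. Regularity and Taylor's theorem give $h^2 = O(v c^{-2} + c^{-4})$. Moreover,
\begin{align*}
P_a - Q_a = 2vh + h^2 + O(c^{-3}), \qquad \sqrt{Q_a} \geq (1 - o(1)) \max\{v, c^{-3/2}\}.
\end{align*}
So $|P_a - Q_a|/\sqrt{Q_a} \leq (2 + o(1))|h| + O(c^{-3/2})$, and $(P_a - Q_a)^2/Q_a \leq 4h^2 + o(c^{-2})$.

The sum in the lemma equals $1 + \sum_a Q_a f(P_a/Q_a)$, with $f(w) = w^{1+s} - 1 - (1+s)(w-1)$. If $v \geq c^{-1/2}$, then $P_a/Q_a = 1 + O(c^{-1/2})$, and we use $f(w) \sim \frac12 s(1+s)(w-1)^2$ as $w \to 1$. If $v < c^{-1/2}$, then $h^2 = o(c^{-2})$, and we use $f(w) \leq s(w-1)^2$, which follows from $w^s \leq 1 + s(w-1)$. In both cases $Q_a f(P_a/Q_a) \leq 2s(1+s)h^2 + o(c^{-2})$.
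\end{proof}

\textit{The strategy.} Cover $\mathcal{K}$ by finitely many balls with centers $W \in \mathcal{K}$ and radii $\delta_W/3$, and let $\delta$ be the smallest radius. From now on, plans use only the templates of these centers, and $m$ and $K$ denote their largest values over these templates. Fix $\beta > 2\ln(m+1)$, and fix $s, \gamma \in (0,1)$ such that $\frac{d}{2}(1+s)(B + \zeta) < 1 - 2\gamma$ for each template.

Let the pirates $J_1, \ldots, J_c$ be distinct, uniformly random users, independent of the scheme, and let $A$ be the matrix of their rows. They choose a plan $\sigma$ with probability
\begin{align*}
\mu(\sigma) \propto \exp(-\beta c \, r(\sigma)).
\end{align*}
This is an instance of the exponential mechanism of McSherry and Talwar~\cite{mcsherry07}. If $r(\sigma) < 1$, they draw $\vec{y}$ from the product distribution $P_{\sigma} = \bigotimes_i P(z^i)$, which uses only symbols they received. Otherwise they output one of their codewords.

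Suppose that $\dc(X,\mathcal{K}) < \delta$. With probability $1 - o(1)$, the matrix $A$ is then within $\delta_W$ of one of the centers $W$, so it has a plan of risk at most $\frac12$. There are $O((m+1)^c)$ plans, so those of risk $1$ then have total probability $O((m+1)^c e^{-\beta c/2}) = o(1)$. Therefore
\begin{align}
\Prob(r(\sigma) < 1) \geq \Prob\big(\dc(X,\mathcal{K}) < \delta\big) - o(1). \label{eq:works}
\end{align}

\textit{The imitation.} Fix $j$. The other $c - 1$ pirates can choose among the plans in which row $j$ is silent, with probabilities $\mu_j(\sigma') \propto \exp(-\beta c \, r(\sigma'))$. They then draw $\vec{y}$ from $Q_{\sigma'} = \bigotimes_i Q(z^i)$, using the frequencies of the plan $\sigma'$. (If a group is empty, we let $Q_{\sigma'}$ be concentrated on one of their codewords.) This is an admissible strategy, and it uses neither the codeword nor the identity of $J_j$. The normalizing sum of $\mu_j$ is at most that of $\mu$, so \eqref{eq:lip} gives
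\begin{align}
\mu(\sigma) \leq e^{\beta K} \mu_j(\sigma^j). \label{eq:mu}
\end{align}

Let $r(\sigma) < 1$. If row $j$ has label $k \geq 1$, silencing it subtracts $(\one_{A_{j,i}} - z^i_k)/(c_k - 1)$ from $z^i_k$. So in Lemma~\ref{lem:renyi} we have $4|\psi(z) - \psi(z')|^2 = \Lambda_k(A_{j,i}, z^i)/c_k^2 + O(c^{-3})$. Multiplying over the segments and using $e_j < B + \zeta$, we get for large $c$
\begin{align*}
\ln \E_{P_{\sigma}} \big( P_{\sigma}/Q_{\sigma^j} \big)^s \leq \frac{s(1+s)}{2} \cdot \frac{\ell}{c^2} \, (B + \zeta + o(1)) \leq s(1 - 2\gamma) L.
\end{align*}
If row $j$ is already silent, then $z = z'$ and the same bound holds. By Markov's inequality, the likelihood ratio exceeds $e^{(1-\gamma)L}$ with $P_{\sigma}$-probability at most $e^{-s\gamma L}$. Each plan $\sigma'$ equals $\sigma^j$ for at most $m + 1$ plans $\sigma$. Together with \eqref{eq:mu}, this shows that every set $Y \subseteq [q]^{\ell}$ satisfies
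\begin{align}
\sum_{r(\sigma) < 1} \mu(\sigma) P_{\sigma}(Y) \leq e^{-s\gamma L} + (m+1) e^{\beta K} e^{(1-\gamma)L} \sum_{\sigma'} \mu_j(\sigma') Q_{\sigma'}(Y). \label{eq:compare}
\end{align}

\textit{The error probabilities.} For each realization of the scheme and the coalition, let $Y$ be the set of words on which the accused user with the smallest index is $J_j$. In the imitation, given the scheme, the other pirates and their output, $J_j$ is uniform among the $n - c + 1 \geq n/c$ innocent users. So the last sum in \eqref{eq:compare} has expectation at most $c\eps_1/n = c e^{-L}$.

Summing over $j$, the probability that $r(\sigma) < 1$ and the first accused user is a pirate is at most $c e^{-s\gamma L} + O(c^2 e^{-\gamma L})$, which is $o(1)$ by \eqref{eq:regime}. But in a secure scheme, the accused users form a nonempty subset of the coalition with probability at least $1 - \eps_1 - \eps_2$. Hence $\Prob(r(\sigma) < 1) \leq \eps_1 + \eps_2 + o(1)$, and with \eqref{eq:works} this proves part (a). \qed


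\subsection{The upper bound: Theorem~\ref{thm:1}(b)}

We use a log-likelihood score aimed at the worst attack, following the approach of~\cite{abbe10, meerwald11, oosterwijk13, laarhoven14}. A worst smooth attack need not exist, so we obtain the score as a weak limit.

Take $\lambda$ from Lemma~\ref{lem:weights}. Let $H$ be the Hilbert space of families $b = (b_a(u,t,x))_{a \in [q]}$ that are \textit{centered}, meaning that $\sum_x W_x(u,t) b_a(u,t,x) = 0$, with norm given by $\|b\|^2 = \sum_a \int \lambda(u) \E_u b_a^2 \, du$. We always choose representatives that are centered at every $(u,t)$. Put
\begin{align*}
\rho_a(t) = \int \lambda(u) \sum_x W_x(u,t) \, b_a(u,t,x)^2 \, du.
\end{align*}
Call a map $\theta : [q]^c \to [q]$ \textit{admissible} if its value is always one of its arguments.

\begin{lemma} \label{lem:score}
Let $C' < C(W)$. There is a $b \in H$ such that for every $c$, almost every $(u_1, \ldots, u_c)$ and every admissible $\theta$,
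\begin{align}
\E \Big[ 2 \sum_{j=1}^c \lambda(u_j) \, b_y(u_j, t, x_j) - \rho_y(t) \Big] \geq C'. \label{eq:score}
\end{align}
Here $t$ is uniform, the $x_j \sim W(u_j,t)$ are independent given $t$, and $y = \theta(x_1, \ldots, x_c)$.
\end{lemma}

\begin{proof}
Put $I(\Gamma) = \int \lambda e^{\eta}_{\Gamma}$ and $I_0 = \inf_{\Gamma} I(\Gamma)$. By Lemma~\ref{lem:weights} we can fix $\eta > 0$ with $I_0 \geq C'$. Define
\begin{align*}
\Phi(b,\Gamma) = \sum_a \int \lambda \, \E_u \big[ 2 b_a D_a - b_a^2 (\Gamma_a + \eta) \big] \, du = I(\Gamma) - \sum_a \int \lambda \, \E_u \frac{(D_a - b_a(\Gamma_a + \eta))^2}{\Gamma_a + \eta} \, du.
\end{align*}
This is affine in $\Gamma$, and concave and continuous in $b$. Take attacks $\Gamma^{\nu}$ with $I(\Gamma^{\nu}) \to I_0$, and let $b^{\nu}_a = D^{\nu}_a/(\Gamma^{\nu}_a + \eta)$. Since $\|b^{\nu}\|^2 \leq I(\Gamma^{\nu})/\eta$, we may assume that $b^{\nu}$ converges weakly to some $b \in H$. For a smooth attack $\Theta$ and $0 < h < 1$, the two expressions for $\Phi$ give
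\begin{align*}
I_0 \leq I\big((1-h)\Gamma^{\nu} + h\Theta\big) = (1-h) I(\Gamma^{\nu}) + h \, \Phi(b^{\nu}, \Theta) + O(h^2),
\end{align*}
uniformly in $\nu$. Letting $\nu \to \infty$ and then $h \to 0$, we get $\liminf_{\nu} \Phi(b^{\nu},\Theta) \geq I_0$. A continuous concave functional is weakly upper semicontinuous, so $\Phi(b,\Theta) \geq C'$ for every smooth attack $\Theta$. This remains true if we delete the term $-\eta b_a^2$ from the first expression for $\Phi$.

Now let $U_1, \ldots, U_c$ be disjoint intervals, and let $\Theta$ be the attack with these groups and with
\begin{align*}
g_a(z) = \sum_{\theta(x_1, \ldots, x_c) = a} \ \prod_{j=1}^c z_{j,x_j}.
\end{align*}
This is a smooth attack because $\theta$ is admissible. For $u \in U_j$, the quantity $|U_j| D_a(u,t,x)$ is the probability that $\theta$ outputs $a$ when $x_j = x$ and the other inputs $x_k$ have laws $z_k(t)$, minus a term that does not depend on $x$. That term does not contribute to $\Phi$, since $b$ is centered. So the inequality just proved says that the left side of \eqref{eq:score}, averaged over $U_1 \times \cdots \times U_c$, is at least $C'$. This left side is integrable in $(u_1, \ldots, u_c)$, and almost every point has distinct coordinates. Lebesgue's differentiation theorem now gives \eqref{eq:score} for each of the finitely many maps $\theta$.
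\end{proof}

\textit{The decoder.} Choose $2/d < C' < C(W)$, take $b$ from Lemma~\ref{lem:score}, and choose $\tau \in (0,\frac14]$ with
\begin{align}
d \, \big( C'/2 - 2\tau \|b\|^2 \big) > 1. \label{eq:tau}
\end{align}
Let $\tilde{b}_a$ be $b_a \one\{|b_a| \leq \tau c\}$ minus its mean over $x \sim W(u,t)$. Then $\tilde{b}$ is centered, and $|\tilde{b}_a| \leq 2\tau c$. We accuse user $j$ if
\begin{align*}
S_j = \sum_{i=1}^{\ell} \ln\Big( 1 + \frac{1}{c} \, \tilde{b}_{y_i}(u_j, t_i, X_{j,i}) \Big) > L.
\end{align*}

\textit{Innocent users.} Given the types and $\vec{y}$, the symbols of an innocent user $j$ are independent with laws $W(u_j,t_i)$. So $\E e^{S_j} = 1$, and $j$ is accused with probability at most $e^{-L} = \eps_1/n$, as required.

\textit{One segment.} Let the pirates be users $1, \ldots, c$, and write $\lambda_j = \lambda(u_j)$. For a segment of type $t$ in which they hold $x_1, \ldots, x_c$, put
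\begin{align*}
\xi_a = \sum_j \lambda_j \ln\Big( 1 + \frac{1}{c} \, \tilde{b}_a(u_j,t,x_j) \Big), \qquad R_a = \frac{1}{c} \sum_j \lambda_j \, \tilde{b}_a(u_j,t,x_j)^2.
\end{align*}
For $|w| \leq 2\tau$ we have $\ln(1+w) \geq w - (\frac12 + 2\tau) w^2$ and $|\ln(1+w)| \leq 2|w|$. With the Cauchy-Schwarz inequality, this gives
\begin{align}
c \, \xi_a \geq \sum_j \lambda_j \, \tilde{b}_a(u_j,t,x_j) - \big(\tfrac12 + 2\tau\big) R_a, \qquad \xi_a^2 \leq \frac{4 R_a}{c} \sum_j \lambda_j. \label{eq:xi}
\end{align}
Averaging over the types of the pirates as well, dominated convergence gives
\begin{align*}
\E \sum_j \lambda_j \, |\tilde{b}_a - b_a|(u_j,t,x_j) \leq \frac{2}{\tau} \int \lambda \, \E_u \big[ b_a^2 \one\{|b_a| > \tau c\} \big] \, du \to 0.
\end{align*}
We also have $\E |R_a - \rho_a(t)| \to 0$. Indeed, $\tilde{b} \to b$ in $H$, so we may replace $\tilde{b}$ by $b$ in $R_a$. Given $t$, the terms $\lambda_j b_a^2$ are then independent and identically distributed with mean $\rho_a(t)$. The law of large numbers in $L^1$ applies for almost every $t$, and the conditional mean error is dominated by $2\rho_a(t)$.

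Since $y$ takes only $q$ values, these errors are small uniformly in $\theta$, and $\E \rho_y(t) \leq \|b\|^2$. By Markov's inequality, \eqref{eq:score} and \eqref{eq:xi}, with probability $1 - o(1)$ the types $\vec{u} = (u_1, \ldots, u_c)$ are such that, for all $a$ and all admissible $\theta$,
\begin{align}
\sum_j \lambda_j = (1 + o(1)) c, \qquad \E[\xi_a^2 \mid \vec{u}] = O(1), \qquad c \, \E[\xi_{\theta(x_1, \ldots, x_c)} \mid \vec{u}] \geq \frac{C'}{2} - 2\tau\|b\|^2 - o(1). \label{eq:typical}
\end{align}

\textit{Arbitrary strategies.} Condition on such a vector $\vec{u}$. Let $A_i$ be the $i$th column of the pirates' matrix, let $\xi^i_a$ be the value of $\xi_a$ in segment $i$, and put $M_a(A_i) = \E[\xi^i_a \mid A_i]$. Let $\theta(A_i)$ minimize $M_a(A_i)$ over the symbols $a$ that occur in $A_i$. For any strategy,
\begin{align*}
\sum_j \lambda_j S_j = \sum_i \xi^i_{y_i} \geq \sum_i \big( \xi^i_{y_i} - M_{y_i}(A_i) \big) + \sum_i M_{\theta(A_i)}(A_i).
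\end{align*}
Given the pirates' matrix and $\vec{y}$, the types $t_i$ are independent, each with its conditional law given $A_i$. So the first sum on the right has mean $0$ and variance $O(\ell)$. The second sum has independent and identically distributed terms, and also has variance $O(\ell)$. Since $\sqrt{\ell} = o(cL)$, Chebyshev's inequality, \eqref{eq:typical} and \eqref{eq:tau} show that with probability $1 - o(1)$, uniformly over all strategies,
\begin{align*}
\sum_j \lambda_j S_j \geq \Big( d \, \big( C'/2 - 2\tau\|b\|^2 \big) - o(1) \Big) cL > L \sum_j \lambda_j.
\end{align*}
So some pirate has $S_j > L$.

Finally, a smaller coalition can be extended to size $c$ by innocent users whose codewords it ignores. The probability that one of these is accused is at most $c e^{-L} = o(1)$, so again a pirate is accused with probability $1 - o(1)$. This proves part (b). \qed


\section{Proof of Theorem~\ref{thm:2}}
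\label{sec:2}

As in~\cite{boesten11}, we write $p_a = \omega_a^2$, with $\omega$ on the unit sphere $\mathbb{S} \subset \mathbb{R}^q$. If $\omega$ is uniform, then $p \sim F_*$. Let $\Var_p(v)$ be the variance of $v_x$ for $x \sim p$. For a smooth function $f$ on $\Delta$, viewed as a function on $\mathbb{S}$, the chain rule gives
\begin{align}
|\nabla_{\mathbb{S}} f|^2 = 4 \Var_p(\partial f). \label{eq:sphere}
\end{align}

\textit{The Tardos kernel.} Take a regular attack on $W_*$, and put $\psi^{\circ}_a(p) = \psi_a(p, \ldots, p)$. By \eqref{eq:reg}, the Cauchy-Schwarz inequality with $\sum_k \alpha_k \leq 1$, and \eqref{eq:sphere},
\begin{align*}
\int e_{\Gamma}(u) \, du = 4 \sum_{a,k} \frac{1}{\alpha_k} \int \Var_p(\partial_k \psi_a) \, dF_* \geq 4 \sum_a \int \Var_p(\partial \psi^{\circ}_a) \, dF_* = \sum_a \E_{\omega} |\nabla_{\mathbb{S}} \psi^{\circ}_a|^2.
\end{align*}
Since $\psi^{\circ}_a$ vanishes near $\omega_a = 0$, the function $\operatorname{sign}(\omega_a) \psi^{\circ}_a$ is smooth, and it has mean zero. The first nonzero eigenvalue of the Laplacian on $\mathbb{S}$ is $q - 1$, so the right side is at least $(q-1) \sum_a \E_{\omega} (\psi^{\circ}_a)^2 = q - 1$. Hence $d(W_*) \leq 2/(q-1)$, and it remains to prove the inequality of the theorem.

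\textit{Weighted attacks.} Write $C = C(W)$. Since $\dc \leq 1$, we may assume that $C \geq (q-1)/2$, by taking $\kappa_q \leq 2/(q-1)$. Take $\lambda$ from Lemma~\ref{lem:weights}. Let $w_0$ be a simple function with $0 \leq w_0 \leq 1/\lambda$ and $Z = \int w_0 > 0$, and put
\begin{align*}
w = w_0/Z, \qquad p(t) = \int w(u) W(u,t) \, du.
\end{align*}
Let $h : \Delta \to \Delta$ be smooth, with $h_a(p) = 0$ whenever $p_a = 0$. Then $\Gamma = h(p)$ is a smooth attack, whose groups are the level sets on which $w > 0$, and $D_a = w \, \partial h_a(p) \cdot (\one_x - W)$. Since $\lambda w^2 \leq w/Z$, Lemma~\ref{lem:weights} and the law of total variance give
\begin{align}
ZC \leq \lim_{\eta \downarrow 0} \sum_a \int \frac{\Var_p(\partial h_a) - \int w \, \big(\partial h_a \cdot (W - p)\big)^2 \, du}{h_a(p) + \eta} \, dt, \label{eq:test}
\end{align}
where the numerators are nonnegative. We use two choices of $h$. The first shows that all users must be treated alike, and the second determines the distribution of their common bias.

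\textit{The first choice.} Take $h(p) = p$, a weighted interleaving attack. The $a$th numerator is $p_a(1-p_a) - \int w (W_a - p_a)^2 du$, and it vanishes when $p_a = 0$. Using $\sum_a (1 - p_a) = q - 1$ and $p_a \leq 1$, we get
\begin{align}
ZC \leq q - 1 - \iint w \, |W - p|^2 \, du \, dt. \label{eq:first}
\end{align}

\textit{The second choice.} Let $f$ be a polynomial on $\Delta$ with Lipschitz constant at most $1$ and $\int f \, dF_* = 0$. Let $\chi$ be the function on $\mathbb{S}$ with mean zero whose Laplacian is $f$. The Schauder estimates~\cite[Chapter 6]{gilbarg01} bound its $C^2$-norm by a constant times the Lipschitz norm of $f$, and hence by a constant depending only on $q$. Moreover, $\chi$ is a finite sum of spherical harmonics, and is even in each coordinate, so it is a polynomial in $p$. Therefore the $a$th coordinate of $v = \nabla_{\mathbb{S}} \chi$ is $\omega_a$ times a polynomial in $p$. For $s \in \mathbb{R}$, put
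\begin{align*}
\Psi = \frac{\omega + s v}{|\omega + s v|}, \qquad h_a = \Psi_a^2 = \frac{(\omega_a + s v_a)^2}{1 + s^2 |v|^2}.
\end{align*}
Then $h$ is a smooth function of $p$, and $h_a = 0$ when $p_a = 0$. By \eqref{eq:sphere}, $\Var_p(\partial h_a) = h_a |\nabla_{\mathbb{S}} \Psi_a|^2$. Since $|\omega + sv| \geq 1$, normalizing this vector does not increase its derivatives, and so
\begin{align*}
\sum_a |\nabla_{\mathbb{S}} \Psi_a|^2 \leq \sum_a |\nabla_{\mathbb{S}} (\omega_a + s v_a)|^2 \leq q - 1 + 2s \operatorname{div}_{\mathbb{S}} v + K_q s^2
\end{align*}
for a constant $K_q$. As $\operatorname{div}_{\mathbb{S}} v = f$, \eqref{eq:test} yields
\begin{align}
ZC \leq q - 1 + 2s \int f(p(t)) \, dt + K_q s^2. \label{eq:second}
\end{align}

\textit{The distance to $W_*$.} Let $w_0$ increase to $1/\lambda$. By \eqref{eq:first}, $\int 1/\lambda \leq (q-1)/C \leq 2$. So $w$ converges in $L^1$ and $p$ converges uniformly, and \eqref{eq:first} and \eqref{eq:second} hold for $Z = \int 1/\lambda$ and $w = 1/(Z\lambda)$. The Cauchy-Schwarz inequality gives $Z \geq 1$. We may therefore write $q - 1 - C = r^2$ with $r \geq 0$, and \eqref{eq:first} gives $Z - 1 = O(r^2)$. Next,
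\begin{align*}
\int \Big| \frac{1}{\lambda} - 1 \Big| \leq \Big( \int \frac{(1-\lambda)^2}{\lambda} \Big)^{1/2} \Big( \int \frac{1}{\lambda} \Big)^{1/2} = \sqrt{(Z-1)Z} = O(r),
\end{align*}
so $\int |w - 1| = O(r)$. Since $\iint w |W - p|^2 \leq r^2$ by \eqref{eq:first}, it follows that $\iint |W - p| = O(r)$.

Optimizing \eqref{eq:second} over $s$ gives $|\int f(p(t)) \, dt| \leq \sqrt{K_q} \, r$. Every $1$-Lipschitz function on $\Delta$ is a uniform limit of $1$-Lipschitz polynomials. So by Kantorovich duality, the law of $p(t)$ is at Wasserstein distance $O(r)$ from $F_*$. The kernel $p(t)$ is therefore at cut distance $O(r)$ from $W_*$, and hence so is $W$. All implied constants depend only on $q$. Finally,
\begin{align*}
d(W) - \frac{2}{q-1} = \frac{2r^2}{(q-1)C} \geq \frac{2r^2}{(q-1)^2},
\end{align*}
which proves the theorem. \qed


\section{Binary codes and quadrature rules}
\label{sec:quad}

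For $q = 2$ the constant $d(W)$ has a dual description. We now call the symbols $0$ and $1$, and write $W(u,t) \in [0,1]$ for the probability of a $1$. Call $V \in L^1([0,1]^2)$ a \textit{quadrature rule} for $W$ if, for all $k \geq 1$ and almost all $(u_1, \ldots, u_k)$,
\begin{align}
\int_0^1 \sum_{j=1}^k V(u_j,t) \prod_{i \neq j} W(u_i,t) \, dt = 1. \label{eq:quad}
\end{align}
If $W = p(t)$ and $V$ depends only on $t$, this says that the nodes $p(t)$ with weights $V(t) \, dt$ integrate each polynomial $k p^{k-1}$ exactly over $[0,1]$. For finitely many nodes and $k \leq c$, this is the quadrature condition of Nuida et al.~\cite[Theorem 1]{nuida07}. Define
\begin{align*}
\|V\|_W = \int_0^1 \Big( \int_0^1 \frac{V(u,t)^2}{W(u,t)(1 - W(u,t))} \, dt \Big)^{1/2} du,
\end{align*}
where $0/0 = 0$ and $v/0 = \infty$ for $v > 0$.

\begin{theorem} \label{thm:3}
For $q = 2$ and every kernel $W$,
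\begin{align*}
d(W) = \frac{2}{\pi^2} \inf\big\{ \|V\|_W^2 : V \text{ is a quadrature rule for } W \big\},
\end{align*}
where the infimum of the empty set is $\infty$.
\end{theorem}

Together with Theorem~\ref{thm:1}, this shows that under \eqref{eq:regime}, a kernel is the limit of secure binary codes with vanishing errors and length $O(c^2 L)$ if and only if it has a quadrature rule of finite norm.

\begin{proof}
For groups $U_1, \ldots, U_m$ and a smooth $G : [0,1]^m \to \mathbb{R}$, put $DG(u,t) = \alpha_k^{-1} \partial_k G(z(t))$ on $U_k$, and $DG = 0$ elsewhere. Write $[G] = G(1, \ldots, 1) - G(0, \ldots, 0)$. By passing to common refinements, these test functions form a vector space. Condition \eqref{eq:quad} is equivalent to
\begin{align}
\iint V \cdot DG \, du \, dt = [G] \qquad \text{for all test functions } G. \label{eq:weak}
\end{align}
Indeed, for a monomial $G = z_{k_1} \cdots z_{k_r}$, equation \eqref{eq:weak} is the average of \eqref{eq:quad} over $U_{k_1} \times \cdots \times U_{k_r}$. One direction then follows from the density of polynomials in $C^1$, and the other from Lebesgue's differentiation theorem.

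A regular attack has the form $\psi = (\cos G, \sin G)$ with $[G] = \pi/2$, and its leakage is $4 \int (DG)^2 W(1-W) \, dt$. If $V$ is a quadrature rule of finite norm, then \eqref{eq:weak} and the Cauchy-Schwarz inequality give $\pi \leq \|V\|_W (\esssup e_{\Gamma})^{1/2}$. Hence $C(W) \geq \pi^2/\|V\|_W^2$.

Conversely, let $C = C(W) > 0$. For any test function with $G(0, \ldots, 0) = 0$ and $[G] = \pi/2$, the map $(\cos^2 G, \sin^2 G)$ defines a smooth attack with leakage at most $4 \int (DG)^2 W(1-W) \, dt$. By Lemma~\ref{lem:weights} and scaling, every test function satisfies
\begin{align*}
[G]^2 \leq \frac{\pi^2}{C} \iint (DG)^2 \, \lambda W (1-W) \, du \, dt.
\end{align*}
By the Riesz representation theorem, there is a function $h$ of norm at most $\pi/\sqrt{C}$ in $L^2(\lambda W(1-W) \, du \, dt)$ such that $V = h \lambda W(1-W)$ satisfies \eqref{eq:weak}. Since $\int \lambda = 1$, the Cauchy-Schwarz inequality gives $V \in L^1$ and $\|V\|_W \leq \pi/\sqrt{C}$.
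\end{proof}

\begin{corollary} \label{cor:2}
Let $q = 2$ and $W(u,t) = p(t)$, where $p(t)$ has an arbitrary distribution $F$ whose absolutely continuous part has density $f$. Then
\begin{align*}
d(W) = \frac{2}{\pi^2} \int_0^1 \frac{dp}{p(1-p) f(p)}.
\end{align*}
\end{corollary}

\begin{proof}
Averaging $V$ over $u$, and then taking its conditional expectation given $p(t)$, preserves \eqref{eq:quad} and does not increase the norm. So we may take $V = v(p(t))$. Then \eqref{eq:quad} says that $v \, dF$ has the moments of Lebesgue measure, and thus equals it. This is possible exactly when $f > 0$ almost everywhere, and then $v = 1/f$ Lebesgue-almost everywhere. Finally, $\|V\|_W^2 = \int v^2/(p(1-p)) \, dF = \int v/(p(1-p)) \, dp$.
\end{proof}

This integral is familiar from the continuum game of Huang and Moulin~\cite{huang12}. By Theorem~\ref{thm:1}, it is the optimal constant over all decoders and against all strategies, with no regularity assumption on $F$ or on the attack. We end with three examples.
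\begin{itemize}
  \item If $F$ is a fixed discrete distribution, or is uniform, then $d(W) = \infty$. By Theorem~\ref{thm:3}, the same holds for every kernel with values in $\{0,1\}$, such as the staircase limit of the basic code of Boneh and Shaw.
  \item Let $W = \sin^2 \phi(u,t)$, with $\phi$ smooth, $\phi(u,0) = 0$ and $\phi(u,1) = \pi/2$. Then $V = \partial_t W$ is a quadrature rule with $\|V\|_W \leq 2\|\partial_t \phi\|_{\infty}$. So many codes with user-dependent biases have the optimal order of length, although only the Tardos kernel has the optimal constant.
  \item Multiply the arcsine density by $1 - s$ on $(0,\frac12)$ and by $1 + s$ on $(\frac12,1)$, where $0 < s < 1$. Then $d(W) = 2/(1 - s^2)$. The mean of the kernel moves by $s/\pi$, so $\dc(W,W_*) \geq s/\pi$. Hence the exponent in Theorem~\ref{thm:2} is optimal for $q = 2$.
\end{itemize}


\section{Conclusion}
\label{sec:disc}

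For a fixed alphabet in the restricted digit model, and in the regime \eqref{eq:regime}, we have determined the optimal code length constant for every limit of code matrices. The Tardos kernel is its unique and stable minimizer. So the convergence to the arcsine distribution found in~\cite{laarhoven13} for one score function is shared by all asymptotically optimal binary codes with vanishing errors.

The cut distance only sees large submatrices. An optimal code may still differ from the Tardos code on $o(n)$ users or $o(\ell)$ segments, and it may use discrete biases that become dense as $c$ grows. Our proofs also rely on compactness, so they give neither a rate of convergence in $c$ nor an explicit score function for a general kernel.

Two cases remain open. If $n/\eps_1$ is polynomial in $c$, the factors of $c$ lost in our lower bound are no longer negligible. In dynamic traitor tracing, the pirates must answer before they have seen their complete codewords, so they cannot choose a plan as in Section~\ref{sec:1}. We do not know whether the arcsine law is forced in either of these settings.


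\end{document}
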